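# Finer Scales and the Complexity of Pseudo-polynomial Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a set of examples agrees exactly with a lattice polynomial of unknown local utility functions on unordered attributes. We ask whether a consistent model can be found efficiently if the attributes may be graded on a finer scale, of fixed size $k$, and the grades may be aggregated arbitrarily. For yes/no evaluations we answer this for every fixed polynomial $p$ and every $k\ge2$. The problem is solvable in polynomial time if an axis-parallel grid with at most $k$ intervals per axis separates the convex hulls of the true and the false points of $p$, and it is NP-hard otherwise. If $p$ is unknown, it is solvable in polynomial time for at most three attributes, and for four attributes with $k\ge4$; all other cases are NP-hard. Over any nontrivial finite distributive lattice, some finite scale makes four attributes tractable, whereas five attributes are NP-hard on every finite scale. The hardness proofs use the recent theorem of Fei, Minzer and Wang on 4-to-1 games.

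*Keywords:* Decomposable model; Sugeno integral; interpolation; promise constraint satisfaction; sharp threshold.

## 1. Motivation

In qualitative decision making, an alternative $\mathbf x\in X_1\times\dots\times X_n$ is often evaluated in a finite distributive lattice $L$ by a rule of the form

$$U(\mathbf x)=p(\varphi_1(x_1),\dots,\varphi_n(x_n)).\tag{1}$$

Here the $\varphi_i\colon X_i\to L$ are local utility functions and $p$ is a lattice polynomial, such as a Sugeno integral. The function $U$ is called a *pseudo-polynomial*, and a *quasi-polynomial* if all the $X_i$ coincide and all the $\varphi_i$ coincide. Couceiro, Maróti, Waldhauser and Zádori [7] described the models (1) that agree with given examples. They showed that the existence of a quasi-polynomial model over $\{0,1\}$ can be decided in polynomial time for $n\le3$ and is NP-complete for $n\ge4$.

The lattice plays two roles in (1). It contains the evaluations, and it is also the scale on which the attributes are graded. Only the first role is dictated by the data: a panel that accepts or rejects candidates may still rate each criterion as poor, fair, good or excellent. This suggests a question.

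> If the examples come from a model (1), how many grades per attribute are needed in order to fit them efficiently?

The number $k$ of grades must be bounded, since one grade per attribute value would simply memorize the data. For fixed $n$ and $k$, the description of a model is longer than that of (1) only by a constant factor.

For $L=\{0,1\}$ we answer the question completely. To each polynomial $p$ we attach a geometric invariant, its *grid number*. Fitting is possible in polynomial time when $k$ is at least this number, and is NP-hard when $k$ is smaller (Corollary 14). When $p$ is unknown, we obtain the following table for both quasi- and pseudo-polynomials (Corollary 15).

| | $k=2,3$ | $k\ge4$ |
|---|---|---|
| $n\le3$ | P | P |
| $n=4$ | NP-hard | P |
| $n\ge5$ | NP-hard | NP-hard |

Thus the hardness at four attributes disappears on a slightly finer scale, while the hardness at five survives every finite refinement. The same boundary between four and five occurs over every nontrivial $L$ (Corollary 16). The case $k=2$ includes the question left open in [7, Remark 14], but our subject is what happens for larger $k$.

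Our problems are promise constraint satisfaction problems [4], and the question is related in spirit to the usefulness of predicates and of promises [1, 2]. The algorithm uses the linear programming and rounding method of Brakensiek and Guruswami [5]. On the hardness side, the closest results are the hardness of colouring hypergraphs with any constant number of colours [8], and the dichotomy of Brakensiek, Guruswami and Sandeep [6] for ordered Boolean promise problems; see also [3]. The latter assumes the Rich 2-to-1 Conjecture and concerns two-valued outputs. We borrow from it the use of Shapley values, whose connection with sharp thresholds is due to Kalai [11]. We allow any finite number of unordered grades, and in place of the conjecture we combine the theorem of Fei, Minzer and Wang [9] with a topological argument.

Section 2 states the problems and the results that we quote. Section 3 gives the algorithm and shows that four grades suffice for four attributes. Section 4 proves lower bounds on grid numbers in three examples. Section 5 proves hardness and derives the classifications, and Sec. 6 lists some remaining questions.

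As in [7], the examples are free of errors, the attributes carry no order, and $n$ and $L$ are fixed. We look for one consistent model, rather than all of them.

## 2. Preliminaries

Throughout, $L$ is a finite distributive lattice with at least two elements, and $[n]=\{1,\dots,n\}$. A function $U\colon X_1\times\dots\times X_n\to L$ is *$k$-graded* if

$$U(\mathbf x)=A(\varphi_1(x_1),\dots,\varphi_n(x_n))$$

for some maps $\varphi_i\colon X_i\to[k]$ and some map $A\colon[k]^n\to L$. Nothing is required of $A$. Every pseudo-polynomial is $k$-graded for $k\ge|L|$. For such $k$, and for a polynomial $p\colon L^n\to L$, we consider the following promise problem.

**Problem Pseudo$(p,k)$.** Given finite sets $X_i$, a set $C\subseteq X_1\times\dots\times X_n$ and $f\colon C\to L$, answer *yes* if $f$ is interpolated by $p(\varphi_1,\dots,\varphi_n)$ for some $\varphi_i\colon X_i\to L$. Answer *no* if no $k$-graded function interpolates $f$.

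In **Pseudo**$(n,L,k)$ the yes-instances are those interpolated by some pseudo-polynomial, with any $p$. The problems **Quasi**$(p,k)$ and **Quasi**$(n,L,k)$ are defined in the same way, with all $X_i$ equal and all $\varphi_i$ equal in both clauses. All our algorithms return a $k$-graded interpolant on yes-instances.

Until Corollary 16 we take $L=\{0,1\}$. The polynomials are then the monotone Boolean functions, and an example $\mathbf a\in C$ is *positive* or *negative* according as $f(\mathbf a)=1$ or $0$.

A *4-to-1 game* is a bipartite multigraph with parts $V,V'$, together with alphabets $\Sigma,\Sigma'$ and an exactly 4-to-1 map $\pi_e\colon\Sigma\to\Sigma'$ for each edge $e$. A labelling of $V$ by $\Sigma$ and of $V'$ by $\Sigma'$ satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to that of $v$. The *value* of the game is the largest fraction of edges satisfied by a labelling.

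**Theorem 1 ([9, Theorem 1.6]).** *For every $\varepsilon>0$ it is NP-hard to distinguish 4-to-1 games of value $1$ from those of value at most $\varepsilon$, with alphabet sizes bounded in terms of $\varepsilon$.*

We also need a version of Talagrand's influence inequality [15]. Let $h$ be a Boolean function of finitely many independent random variables, each with finitely many values. The *influence* $I_j$ is the probability that $h$ is nonconstant in the $j$th variable once the others have been drawn. Put $\Psi(x)=1/\log_2\frac{4}{3\min(x,1)}$ and $\Psi(0)=0$.

**Theorem 2 ([12, Proposition 5]).** *There is an absolute constant $K$ such that $\operatorname{Var}h\le K\sum_jI_j\Psi(I_j)$.*

The statement in [12] is stronger, as it uses entropy influences, which are at most $I_j$.

Finally, the Poincaré–Miranda theorem [13] says that a continuous map $\Phi\colon[0,1]^N\to\mathbb R^N$ has a zero if, for each $i$, we have $\Phi_i\le0$ on the face $t_i=0$ and $\Phi_i\ge0$ on the face $t_i=1$.

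## 3. Interpolation on a Finer Scale

### 3.1. Separating grids

For a monotone function $p\colon\{0,1\}^n\to\{0,1\}$, let $H_1$ and $H_0$ be the convex hulls of its true and false points. Within $[0,1]^n$, the set $H_1$ is an upset and $H_0$ is a downset.

A finite set $T\subseteq[0,1]$ of *cuts* determines $|T|+1$ intervals. Cuts lying in $(0,1)$ are deleted from $[0,1]$, and a cut at $0$ or $1$ splits off that point as an interval of its own. For instance, $T=\{\frac12,1\}$ gives $[0,\frac12)$, $(\frac12,1)$ and $\{1\}$.

A *grid* is a tuple $(T_1,\dots,T_n)$ of sets of cuts, and its *cells* are the products of the corresponding intervals. The grid *separates* $p$ if no cell meets both $H_0$ and $H_1$. Adding cuts preserves separation.

The *grid number* $\operatorname{gr}(p)$ is the least $k$ such that some grid with at most $k$ intervals per axis separates $p$. It is $\infty$ if there is no separating grid. Requiring $T_1=\dots=T_n$ defines $\operatorname{gr}^*(p)\ge\operatorname{gr}(p)$.

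**Theorem 3.** *Let $k\ge2$. If $k\ge\operatorname{gr}(p)$, then* **Pseudo**$(p,k)$ *is in P. If $k\ge\operatorname{gr}^*(p)$, then* **Quasi**$(p,k)$ *is in P. In both cases the algorithm returns a model in which $A$ is order-preserving.*

**Proof.** Fix a separating grid. Its cuts may be taken rational, because separation is a first-order condition in $(\mathbb R,+,<,1)$ and $\mathbb Q$ is an elementary substructure.

Introduce a variable $z_i(x)\in[0,1]$ for each $i$ and each $x\in X_i$. In the quasi-polynomial case, use the same variables for all $i$. Require $z(\mathbf a)=(z_1(a_1),\dots,z_n(a_n))$ to lie in $H_{f(\mathbf a)}$ for every $\mathbf a\in C$. This is a linear program of polynomial size, and on a yes-instance it has a $0/1$ solution.

Consider the $r$ hyperplanes $z_i(x)=t$ with $t\in T_i\cap(0,1)$. The $0/1$ solution avoids all of them, so for each one we can compute a solution that avoids it. If a solution $z$ avoids the first $j$ hyperplanes and $z'$ avoids the next, then one of $r+1$ equally spaced points on the segment from $z$ to $z'$ avoids all $j+1$. Repeating this step gives, in polynomial time, a solution avoiding every hyperplane. If the procedure fails, answer *no*.

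Let $\varphi_i(x)$ be the number, counted from the left, of the interval containing $z_i(x)$. Suppose that the grades of a positive example $\mathbf a$ are componentwise at most those of a negative example $\mathbf b$. Then $z(\mathbf a)\vee z(\mathbf b)\in H_1$ lies in the cell of $z(\mathbf b)\in H_0$, which is impossible. So we may take for $A$ the indicator of the upset generated by the grade vectors of the positive examples. ∎

**Remark 4.** Grid numbers are computable. For each $k$, the inequality $\operatorname{gr}(p)\le k$ is a sentence in the decidable theory of $(\mathbb R,+,<,1)$. So is the following condition: there is a point $z$ such that every neighbourhood of $z$ contains points of $H_0$ and $H_1$ lying in one cell of the grid $(\{z_1\},\dots,\{z_n\})$.

This condition is equivalent to $\operatorname{gr}(p)=\infty$. If some grid separates $p$, adding the cuts $z_i$ to it shows that no $z$ has the property. Conversely, if no $z$ has it, cover the cube by finitely many open boxes witnessing this, and cut at their endpoints and centres. The resulting grid separates $p$.

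### 3.2. Four attributes

We first consider weighted majority rules.

**Lemma 5.** *Suppose that $p(\mathbf y)=1$ exactly when $\lambda\cdot\mathbf y\ge\theta$, where the $\lambda_i$ are nonnegative integers with sum $\Lambda$, and $\theta\in[\Lambda]$. For $k\ge2$, the cuts $\frac1k,\dots,\frac{k-1}k$ on every axis separate $p$ if $k\ge\Lambda$, or if $k=\Lambda-1$ and $1<\theta<\Lambda$.*

**Proof.** Let a cell with lower corner $g/k$ contain $z\in H_1$ and $z'\in H_0$. Then

$$k\theta\le k\,\lambda\cdot z\le\lambda\cdot g+\Lambda,\qquad \lambda\cdot g\le k\,\lambda\cdot z'\le k(\theta-1).$$

Equality throughout the first chain forces $z_i=1$ whenever $\lambda_i>0$, and hence $\theta=\Lambda$. Equality throughout the second forces $z_i'=0$ for these $i$, and hence $\theta=1$. The two cannot occur together, since $0$ and $1$ lie in different intervals. The outer terms are integers, so adding the chains gives $k+1\le\Lambda$. If $1<\theta<\Lambda$, it gives $k+2\le\Lambda$. ∎

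Below we use *duality*: replacing $p(\mathbf y)$ by $1-p(\mathbf 1-\mathbf y)$ reflects the cube and exchanges $H_0$ with $H_1$.

**Theorem 6.** *If $n\le3$, then $\operatorname{gr}^*(p)\le2$. If $n=4$, then $\operatorname{gr}^*(p)\le4$.*

**Proof.** Let $n\le3$. The ternary meet is separated by the cut $1$, and the ternary join by the cut $0$. For every other $p$, the minimal true points have at most two ones and the maximal false points have at most two zeros. Rounding at $\frac12$ therefore sends $H_1$ to true points and $H_0$ to false points, so the cut $\frac12$ separates $p$.

Now let $n=4$. Every nonconstant monotone ternary function is a weighted rule with $\Lambda\le3$, or with weights $2,1,1$ and $\theta\in\{2,3\}$. By Lemma 5, the cuts $\frac13,\frac23$ separate it. If $p\le y_i$ for some $i$, then $H_1$ lies in the face $z_i=1$, on which we have a ternary function. Hence $\{\frac13,\frac23,1\}$ separates $p$. Dually, $\{0,\frac13,\frac23\}$ separates $p$ if $p\ge y_i$.

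In the remaining case, all points with three ones are true and all points with a single one are false. Call $\{i,j\}$ an *edge* if its indicator vector is true, and let $\{i',j'\}$ denote the complementary pair. Then:

- $\sum z_i\ge2$ on $H_1$, and $\sum z_i\le2$ on $H_0$;
- if $\{i,j\}$ is an edge, then $z_i+z_j\le1$ on $H_0$;
- if $\{i,j\}$ is not an edge, then $z_{i'}+z_{j'}\ge1$ on $H_1$.

Use the cuts $\{\frac13,\frac12,\frac23\}$, and suppose that a cell meets both hulls. Let $h_i\in\{-1,0,1\}$ record whether its $i$th interval lies in the lower, middle or upper third. The first fact gives $|\sum h_i|\le1$. By the other two, $h_i+h_j>0$ implies that $\{i,j\}$ is not an edge and that $h_{i'}+h_{j'}\ge0$.

If $h$ has entries of both signs, we may assume $h_1=1$, $h_2=-1$ and $h_3\ge0\ge h_4$. Then $h_1+h_3>0>h_2+h_4$, a contradiction. Up to permutation and duality, this leaves $h=(1,0,0,0)$ and $h=\mathbf 0$.

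If $h=(1,0,0,0)$, no edge contains $1$. Hence $z_2+z_3+z_4\ge2$ on $H_1$, which fails on the cell.

If $h=\mathbf 0$, let $S$ be the set of coordinates that exceed $\frac12$ on the cell. The three facts exclude $|S|\in\{0,2,4\}$, so by duality we may assume $S=\{1,2,3\}$. No edge lies in $S$, so $z_1+z_2+z_3+2z_4\ge3$ on $H_1$. On the cell this sum is less than $3\cdot\frac23+2\cdot\frac12=3$. ∎

## 4. Three Examples

The first example is a committee of four whose chair has a casting vote.

**Example 7.** *The function $p=y_1y_2y_3\vee y_4(y_1\vee y_2\vee y_3)$ has $\operatorname{gr}(p)=4$.*

Work in the open cube, with coordinates $z_1,z_2,z_3$ and $y=1-z_4$. A point belongs to $H_1$ if $y\le\min(z_1,z_2,z_3)$ and $2y+1\le z_1+z_2+z_3$. Indeed, it is then a mixture of $1110$, with weight $y$, and of true points with $y_4=1$. The function $p$ is self-dual, so a point belongs to $H_0$ if $y\ge\max(z_1,z_2,z_3)$ and $2y\ge z_1+z_2+z_3$.

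Suppose that $\operatorname{gr}(p)\le3$. Cuts at $0$ and $1$ play no role in the open cube. We may therefore assume that the $z_i$-axis has cuts $a_i<b_i$ and the $y$-axis has cuts $t<t'$, all in $(0,1)$. For a box $\prod_{i\le3}(l_i,u_i)$ of grid intervals, put

$$\alpha=\min\Big(u_1,u_2,u_3,\tfrac{u_1+u_2+u_3-1}2\Big),\qquad\beta=\max\Big(l_1,l_2,l_3,\tfrac{l_1+l_2+l_3}2\Big).$$

The product of this box with a $y$-interval $(\sigma,\tau)$ meets $H_1$ if $\sigma<\alpha$, and meets $H_0$ if $\tau>\beta$. Separation therefore implies

$$\alpha\le c\le\beta\quad\text{for some }c\in\{0,t,t',1\}.\tag{2}$$

On the $i$th axis, let $d_i$ be the least of $a_i,b_i,1$ that is at least $t$. Take the intervals ending at $d_i$ and $d_j$ on two axes, and $(0,a_h)$ on the third. Then $\beta<t$, so (2) gives $\alpha\le0$. That is,

$$d_i+d_j+a_h\le1\qquad\text{whenever }\{i,j,h\}=\{1,2,3\}.\tag{3}$$

Hence $t<\frac12$, every $b_i$ is at least $t$, and $\sum a_i\le1$. Dually, $\sum b_i\ge2$.

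For the box $\prod(a_i,b_i)$ we now have $\alpha>0$ and $\beta<1$. Thus $c\in\{t,t'\}$ in (2), and by duality we may assume $c=t$. As $(\sum b_i-1)/2\ge\frac12>t$, some $b_i$ is at most $t$, say $b_1=t$. Then $d_1=t$, and $\sum b_i\ge2$ gives $b_2,b_3>1-t$. By (3) we get $d_2=a_2$, $d_3=a_3$ and $t+a_2+a_3\le1$.

The box $(b_1,1)\times(a_2,b_2)\times(a_3,b_3)$ then has $\beta<1-t<\alpha$, contrary to (2). So $\operatorname{gr}(p)\ge4$, and Theorem 6 gives equality.

**Example 8.** *The function $p=y_1y_2\vee y_3y_4y_5$ has $\operatorname{gr}(p)=\infty$.*

Given a grid, choose $a\in(\frac25,\frac12)$ and $b\in(\frac35,\frac23)$ that are not cuts on any axis. The point $(a,a,b,b,b)$ lies in a cell. It belongs to $H_1$, because it dominates $a\cdot11000+(1-a)\cdot00111$. It also belongs to $H_0$, which is defined in the cube by $z_1+z_2\le1$ and $z_3+z_4+z_5\le2$. The argument is unaffected by adding inessential variables.

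This is the standard obstruction to *rough weights* in the theory of simple games, where five is also the smallest number of players for which it occurs [10].

**Example 9.** *For odd $n\ge3$, the median of $n$ variables satisfies $\frac{n-1}2\le\operatorname{gr}(p)\le\operatorname{gr}^*(p)\le n-1$.* In particular, finite grid numbers are unbounded.

The upper bound follows from Lemma 5. For the lower bound, note that $H_1$ and $H_0$ are defined by $\sum z_i\ge\frac{n+1}2$ and $\sum z_i\le\frac{n-1}2$. Take a grid with at most $k$ intervals per axis. Choose $z_1,z_3,\dots,z_{n-2}$ uniformly at random, and put $z_{2j}=1-z_{2j-1}$. The expected distance from each of these $n-1$ coordinates to the nearer end of its interval is at least $1/(4k)$.

If $k<\frac{n-1}2$, some choice avoids the cuts and has total distance greater than $\frac12$. Completing it with $z_n$ close to $\frac12$ gives a cell that meets both hulls.

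## 5. Complexity of Graded Interpolation

We now prove the converse of Theorem 3. The idea is that a $k$-graded interpolant of a suitable instance behaves, on average, like rounding to a grid.

### 5.1. The reduction

Fix a 4-to-1 game and an integer $N$. For $q\in(V\cup V')^N$, let $\Sigma_q$ be the product of the alphabets of the entries of $q$. Put

$$X=\{(q,S):q\in(V\cup V')^N,\ S\subseteq\Sigma_q\}.$$

Let $\preceq$ be the least quasi-order on $X$ with the following two properties.

- If $S\subseteq S'$, then $(q,S)\preceq(q,S')$.
- Suppose that $e=(u,v)$ is an edge and that $q'$ arises from $q$ by replacing one entry $u$ by $v$. Then $(q',S)$ and $(q,\pi_e^{-1}(S))$ are equivalent, where $\pi_e$ acts in that coordinate.

For a finite set $W$, let $R_z$ be the random subset containing each element independently with probability $z$. Given a random map $\rho\colon\Sigma_q\to W$, independent of $R_z$, write $S_z=\rho^{-1}(R_z)$. The following proposition is proved in Sec. 5.2.

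**Proposition 10.** *For every $s\ge1$ and $\delta\in(0,\frac12)$ there are $N$ and $\varepsilon>0$ with the following property. If the game has value at most $\varepsilon$ and $g_1,\dots,g_s\colon X\to\{0,1\}$ are order-preserving, then there are $q$, $W$ and a random map $\rho\colon\Sigma_q\to W$ such that none of the nondecreasing functions*

$$F_a(z)=\Pr[g_a(q,S_z)=1]\qquad(a\in[s])$$

*stays within $[\delta,1-\delta]$ on an interval of length $2\delta$.*

**Theorem 11.** *Let $k\ge2$. If $k<\operatorname{gr}(p)$, then* **Pseudo**$(p,k)$ *is NP-hard. If $k<\operatorname{gr}^*(p)$, then* **Quasi**$(p,k)$ *is NP-hard.*

**Proof.** Take $X_1=\dots=X_n=X$. Call $((q,S_1),\dots,(q,S_n))$ a *true tuple* if $p(\mathbf 1_{S_1},\dots,\mathbf 1_{S_n})$ is identically $1$ on $\Sigma_q$, and a *false tuple* if it is identically $0$. The positive examples are all tuples lying componentwise above a true tuple. The negative examples are all tuples lying below a false tuple. For fixed $N$ and bounded alphabets, this construction takes polynomial time.

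A labelling that satisfies every edge selects an element $\ell_q\in\Sigma_q$ for each $q$. Let $\varphi(q,S)=1$ exactly when $\ell_q\in S$. This map is order-preserving, so $p(\varphi,\dots,\varphi)$ fits all the examples. Thus games of value $1$ give yes-instances.

In particular, if some tuple is both positive and negative, the game has value less than $1$. We then output a fixed no-instance, such as the indicator of $x_1=x_2$ on $[k+1]^n$. (The hypothesis implies $n\ge2$.)

Let $s=2nk$, and let $N_j,\varepsilon_j$ be given by Proposition 10 for $\delta=1/j$, where $j\ge3$. By Theorem 1, it suffices to show that for some $j$ the reduction with $N=N_j$ sends every game of value at most $\varepsilon_j$ to a no-instance. Suppose not. Then for each $j$ there is such a game whose examples have a $k$-graded interpolant, with grading maps $\varphi_i\colon X\to[k]$. We shall construct a separating grid.

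For $i\in[n]$ and $c\in[k]$, define two order-preserving Boolean functions on $X$:

$$g^-_{i,c}(x)=1\iff\varphi_i(x')=c\text{ for some }x'\preceq x,$$
$$g^+_{i,c}(x)=0\iff\varphi_i(x')=c\text{ for some }x'\succeq x.$$

Apply Proposition 10 to these $s$ functions. By Helly's selection theorem, along a subsequence of the $j$ the corresponding probabilities converge pointwise to nondecreasing functions $F^\pm_{i,c}$. Each limit takes a value outside $\{0,1\}$ at no more than one point. That point is neither $0$ nor $1$, because $S_0$ and $S_1$ are not random. Let $Z$ be $[0,1]$ with these finitely many points removed, and put

$$Z_{i,c}=\{z\in Z:F^-_{i,c}(z)=1,\ F^+_{i,c}(z)=0\}.$$

Each $Z_{i,c}$ is an interval of $Z$. For fixed $i$ these $k$ intervals cover $Z$, because every $x$ satisfies $g^-_{i,c}(x)=1$ and $g^+_{i,c}(x)=0$ for $c=\varphi_i(x)$.

We claim that no box $\prod_iZ_{i,c_i}$ meets both hulls. Suppose that it contains $z\in H_1$. For each $w\in W$, independently choose a random true point $\mathbf y^w$ with mean $z$, and set

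$$S^{(i)}=\rho^{-1}\{w:y_i^w=1\}.$$

The pairs $(q,S^{(i)})$ form a true tuple, and $S^{(i)}$ has the distribution of $S_{z_i}$. Along the subsequence, with probability tending to $1$, we have $g^+_{i,c_i}(q,S^{(i)})=0$ for all $i$. So for large $j$ some positive example has grades $(c_1,\dots,c_n)$. Dually, a point of $H_0$ in the box gives a negative example with the same grades. Both cannot exist, which proves the claim.

For each $i$, shrink the intervals $Z_{i,c}$ to a partition of $Z$ into at most $k$ nonempty intervals. Place a cut at the common endpoint of each two consecutive parts. The intersection of each resulting cell with $Z^n$ lies in one of the boxes above. A point of $H_1$ in a cell can be moved into $Z^n$, without leaving the cell or $H_1$, by slightly increasing some coordinates. For $H_0$ we decrease them. Hence the grid separates $p$, and $\operatorname{gr}(p)\le k$.

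In the quasi-polynomial case all the $\varphi_i$ coincide, so the cuts can be chosen equal on all axes, giving $\operatorname{gr}^*(p)\le k$. In either case we have contradicted the hypothesis. ∎

### 5.2. Sharp thresholds

We prove Proposition 10 by constructing a family of random maps indexed by an $N$-dimensional cube. The small value of the game prevents any label from being influential on two opposite faces. The Poincaré–Miranda theorem then gives a member of the family for which all influences are small.

We first fix the constants. Put $M=2/\delta$ and

$$\Theta(d,x)=KM^{d+1}\,\Psi\big(dM^{d+1}\sqrt{2x}\big),$$

which tends to $0$ as $x\to0$ for fixed $d$. Choose $m$ with $\Theta(2,s/m)<\delta/4$, and put

$$N=2m-1,\qquad D=5^N.$$

Next choose $0<\kappa\le\min(1,s/m)$ with $\Theta(D,\kappa)<\delta/4$, and put $\gamma=\kappa/(8s)$. Two further constants, $\eta\in(0,1)$ and $\varepsilon$, are chosen in Lemma 13. All of them depend only on $s$ and $\delta$.

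Take edges $e_i=(u_i,v_i)$ for $i\in[N]$. Let $q=(u_1,\dots,u_N)$ and $E=\Sigma^N$, and abbreviate $g_a(q,S)$ to $g_a(S)$. For $J\subseteq[N]$, let $W^J$ be the product with factor $\Sigma'$ at the positions in $J$ and factor $\Sigma$ elsewhere. Let $\pi_J\colon E\to W^J$ apply $\pi_{e_i}$ at each position $i\in J$.

Let $W$ be the disjoint union of the sets $W^J$. We call the elements of $W^J$ *nodes of type $J$*. Applying the remaining maps $\pi_{e_i}$ sends each node to some $b\in(\Sigma')^N$. The nodes sent to $b$ form the *fibre* $W_b$, which has $D$ elements. Write $E_b=\pi_{[N]}^{-1}(b)$.

A random map $\rho\colon E\to W$ is *fibred* if it sends each $E_b$ into $W_b$ and its restrictions to the sets $E_b$ are independent. Let $\iota_{a,w}(z)$ be the probability that the node $w$ is *pivotal*, meaning that

$$g_a\big(\rho^{-1}(R_z\setminus\{w\})\big)\ne g_a\big(\rho^{-1}(R_z\cup\{w\})\big).$$

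Russo's formula [14] gives $F_a'=\sum_w\iota_{a,w}$. Define the *weight* of $w$, which is a sum of expected Shapley values, by

$$\mu(w)=\sum_{a}\int_0^1\iota_{a,w}(z)\,dz.$$

The weights of all nodes add up to at most $s$.

Suppose that $B\subseteq W$ is a set whose preimage $E_B=\rho^{-1}(B)$ is not random. Let $Y$ be the event that $g_a(S_z\setminus E_B)\ne g_a(S_z\cup E_B)$. For $0<z<1$,

$$\max_{w\in B}\iota_{a,w}(z)\le\Pr(Y)\le\min(z,1-z)^{-|B|}\sum_{w\in B}\iota_{a,w}(z).\tag{4}$$

The first inequality follows from monotonicity. For the second, condition on $\rho$ and $R_z\setminus B$. If $Y$ holds, then some value of $R_z\cap B$ makes a node of $B$ pivotal, and this value has probability at least $\min(z,1-z)^{|B|}$.

**Lemma 12.** *Let $\rho,\rho'$ be fibred random maps, with weights $\mu,\mu'$.*

*(i) If on each $E_b$ their laws have total variation distance at most $\gamma^D$, then $|\mu(w)-\mu'(w)|\le\kappa/2$ for all $w$.*

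*(ii) Suppose that their laws differ only on a set of at most $m$ fibres, with union $B$. If some $w\in B$ has $\mu(w)\ge\kappa/2$, then some $w'\in B$ has $\mu'(w')\ge\kappa':=2\gamma^{mD+1}/(mD)$.*

**Proof.** (i) Let $w\in W_b$. Changing the law on $E_b$ alone changes each $\iota_{a,w}$ by at most $\gamma$. It remains to treat the case in which the laws on $E_b$ agree.

For $z\le1-\gamma$ and a nonconstant monotone Boolean function $h$ on the subsets of another $E_{b'}$, we have

$$\Pr[h(\rho^{-1}R_z)=1]\le\Pr[h(\rho'^{-1}R_z)=1]+\gamma^D\le\Pr[h(\rho'^{-1}R_{z+\gamma})=1].$$

For the second inequality, couple $R_z\subseteq R_{z+\gamma}$. With probability $\gamma^D$, the first set misses $W_{b'}$ and the second contains it.

Let $F^1$ and $F^0$ be $F_a$ conditioned on $w\in R_z$ and on $w\notin R_z$, respectively. Changing one fibre at a time gives $F^j_\rho(z)\le F^j_{\rho'}(z+\gamma)$ for $j=0,1$, and the same holds with $\rho$ and $\rho'$ exchanged. So the integrals of $F^j_\rho$ and $F^j_{\rho'}$ differ by at most $\gamma$. Since $\iota_{a,w}=F^1-F^0$, the total change in weight is at most $3s\gamma\le\kappa/2$.

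(ii) For some $a$ we have $\int_\gamma^{1-\gamma}\iota_{a,w}\ge\kappa/(2s)-2\gamma=2\gamma$. The event $Y$ in (4) has the same probability for $\rho$ and for $\rho'$. Apply the first inequality of (4) to $\rho$ and the second to $\rho'$. This gives $\sum_{w'\in B}\mu'(w')\ge2\gamma^{mD+1}$, and $|B|\le mD$. ∎

We now define the family of random maps. Fix $\xi\in[0,1]^W$. For $t\in[0,1]^N$, give a node $w$ of type $J$ the *score*

$$\sigma_w(t)=\xi_w-3\|t-\mathbf 1_J\|_1.$$

Let the $\zeta_w$ be independent and uniform on $[0,1]$. For $\ell\in E$, let $\rho_t(\ell)$ be the node among the $\pi_J(\ell)$, $J\subseteq[N]$, that maximizes $\sigma_w(t)+\eta\zeta_w$. With $\xi$ fixed and $\zeta$ random, $\rho_t$ is a fibred random map. Its weights $\mu_t(w)$ are continuous in $t$.

Let $\Delta_b(t)$ be the second smallest of the numbers $|\sigma_w(t)-\sigma_{w'}(t)|$, taken over the unordered pairs of distinct nodes in $W_b$. Call the fibre *tied at $t$* if $\Delta_b(t)<\eta$.

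**Lemma 13.** *For suitable $\eta$ and $\varepsilon$, the following holds whenever the game has value at most $\varepsilon$. The edges $e_i$, the vector $\xi$ and the point $t$ can be chosen so that all nodes have weight at most $s/m$, and all nodes in tied fibres have weight at most $\kappa$.*

**Proof.** Choose a set $G\subseteq[0,1]^N$ of size $O(\eta^{-N})$ such that every $t$ is within $\ell_1$-distance $\gamma^D\eta/(3D)$ of a point of $G$. Implied constants depend only on $s$ and $\delta$.

On each fibre, the laws of $\rho_t$ and $\rho_{t'}$ have total variation distance at most $3D\|t-t'\|_1/\eta$. By Lemma 12(i), moving from $t$ to its nearby point of $G$ changes every weight by at most $\kappa/2$. It changes every $\Delta_b$ by at most $\eta$.

Choose the edges and the coordinates of $\xi$ independently and uniformly at random.

*Step 1: few tied fibres contain heavy nodes.* Fix the edges and a point $t\in G$. For each $b$,

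$$\Pr_\xi[\Delta_b(t)<2\eta]\le16D^4\eta^2.\tag{5}$$

Indeed, the event requires two distinct pairs of nodes with scores closer than $2\eta$. The second pair contains a node outside the first, so two given pairs are both close with probability at most $(4\eta)^2$.

Call a set $\mathcal B$ of $m$ fibres *bad* if each of them has $\Delta_b(t)<2\eta$ and contains a node of weight at least $\kappa/2$. Let $\xi'$ be an independent copy of $\xi$. Write $\xi^{\mathcal B}$ for the vector that agrees with $\xi'$ on the fibres in $\mathcal B$ and with $\xi$ elsewhere. It has the same law as $\xi$. So the expected number of bad sets for $\xi$ equals the expected number of sets $\mathcal B$ that are bad for $\xi^{\mathcal B}$.

Suppose that $\mathcal B$ is bad for $\xi^{\mathcal B}$. We can list its fibres as $b_1,\dots,b_m$ so that $b_j$ contains a node of weight at least $\kappa'$ for the vector $\xi^{\{b_1,\dots,b_{j-1}\}}$. To find $b_j$, apply Lemma 12(ii) to this vector and $\xi^{\mathcal B}$, which differ only on the fibres not yet listed.

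Now reveal $\xi$, and then reveal $\xi'$ on $b_1,b_2,\dots$ in turn. At each stage there are at most $s/\kappa'$ candidates for the next fibre. By (5), each candidate has $\Delta_b(t)<2\eta$ for $\xi'$ with conditional probability at most $16D^4\eta^2$. The expected number of bad sets is therefore at most $(16D^4\eta^2s/\kappa')^m$.

Summing over $G$ gives $O(\eta^{2m-N})=O(\eta)$. Fix $\eta$ so that this bound is less than $\frac12$. With probability greater than $\frac12$, we then have:

> **(A)** For every $t\in[0,1]^N$, fewer than $m$ tied fibres contain a node of weight greater than $\kappa$.

*Step 2: opposite faces have different heavy labels.* If $t_i=0$, a node whose type contains $i$ is never chosen by $\rho_t$. It loses to the corresponding node whose type omits $i$, since the distance term changes by $3$ and the other terms by at most $2$. Likewise, if $t_i=1$, only nodes whose type contains $i$ are chosen.

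Let $\mathcal L_i\subseteq\Sigma$ be the set of $i$th coordinates of nodes having weight greater than $\kappa$ somewhere on the face $t_i=0$. Define $\mathcal L_i'\subseteq\Sigma'$ in the same way for the face $t_i=1$. Every such node has weight at least $\kappa/2$ at a point of $G$. Hence both lists have at most $\Lambda=2s|G|/\kappa$ elements.

Fix $\xi$ and all the edges except $e_i$. The list $\mathcal L_i$ depends only on $u_i$, because $\pi_{e_i}$ is not used on the face $t_i=0$. The list $\mathcal L_i'$ depends only on $v_i$. Indeed, on the face $t_i=1$ the map $\rho_t$ factors through $\pi_{\{i\}}$, and

$$g_a\big(q,\pi_{\{i\}}^{-1}(S)\big)=g_a(q',S),$$

where $q'$ is $q$ with its $i$th entry replaced by $v_i$.

Label each vertex of the game by a random element of its list, or arbitrarily if the list is empty. The value of the game then gives

$$\Pr[\pi_{e_i}(\mathcal L_i)\cap\mathcal L_i'\ne\emptyset]\le\Lambda^2\varepsilon.$$

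Set $\varepsilon=1/(2N\Lambda^2)$. We can then fix the edges and $\xi$ so that (A) holds together with:

> **(B)** $\pi_{e_i}(\mathcal L_i)\cap\mathcal L_i'=\emptyset$ for every $i$.

*Step 3: the choice of $t$.* This step is a form of Lebesgue's covering theorem. With $x_+=\max(x,0)$, put

$$\psi_b(t)=\sum_{w\in W_b}\Big[\big(\mu_t(w)-\tfrac sm\big)_++\big(\eta-\Delta_b(t)\big)_+\big(\mu_t(w)-\kappa\big)_+\Big].$$

Fewer than $m$ nodes have weight greater than $s/m$. Together with (A), this shows that fewer than $N$ of the numbers $\psi_b(t)$ are nonzero at any $t$.

Choose vectors $h_b\in\mathbb R^N$ whose $i$th coordinate is positive if $b_i\in\mathcal L_i'$ and negative otherwise. Choose them generically, so that any at most $N$ of them are linearly independent. Let

$$\Phi(t)=\sum_b\psi_b(t)\,h_b.$$

If $\psi_b(t)>0$, then $W_b$ contains a node of weight greater than $\kappa$. On the face $t_i=1$ this gives $b_i\in\mathcal L_i'$. On the face $t_i=0$ it gives $b_i\in\pi_{e_i}(\mathcal L_i)$, so $b_i\notin\mathcal L_i'$ by (B).

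Thus $\Phi$ satisfies the Poincaré–Miranda sign conditions and vanishes at some $t$. By linear independence, every $\psi_b(t)$ is zero there. This is the assertion of the lemma. ∎

**Proof of Proposition 10.** Take $\rho=\rho_t$ from Lemma 13. Suppose that some $F=F_a$ stays within $[\delta,1-\delta]$ on an interval of length $2\delta$, and write $\iota_w=\iota_{a,w}$. Let $I$ be the middle half of that interval. It has length $2/M$, and $\min(z,1-z)\ge1/M$ on it.

Choose $z\in I$ maximizing $F(z)-Mz$. Since $0\le F\le1$, this point lies in the left half of $I$. Hence $F(z+h)-F(z)\le Mh$ for $0\le h\le1/M$, and in particular

$$\sum_w\iota_w(z)=F'(z)\le M.\tag{6}$$

For a node $w$, write $F(x)=xF^1(x)+(1-x)F^0(x)$ as in Lemma 12. Both $F^0$ and $F^1$ are nondecreasing, and $\iota_w=F^1-F^0$. On $I$ we therefore have $F'\ge(F^0)'/M\ge-\iota_w'/M$. It follows that $\iota_w(z+h)\ge\iota_w(z)-M^2h$ for $0\le h\le1/M$. Integrating over $0\le h\le\iota_w(z)/M^2$ gives

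$$\iota_w(z)\le M\sqrt{2\mu_t(w)}.\tag{7}$$

Partition $W$ into *blocks* as follows. Each tied fibre is one block. In any other fibre, at most one pair of nodes has scores closer than $\eta$. That pair, if present, is a block, and the remaining nodes are singleton blocks.

Almost surely, the noise $\eta\zeta$ does not reverse the order of two nodes in different blocks of a fibre. So for every block $B$ the set $\rho^{-1}(B)$ is not random. Moreover, $S_z\cap\rho^{-1}(B)$ is determined by $R_z\cap B$ and the order of the noisy scores within $B$. Thus $g_a(S_z)$ is a function of independent finite random variables, one for each block.

By (4), the influence of a block $B$ is at most $M^{|B|}\sum_{w\in B}\iota_w(z)$. Consider any collection of blocks of size at most $d$ whose nodes have weight at most $x$. By (6) and (7), their influences add up to at most $M^{d+1}$, and each is at most $dM^{d+1}\sqrt{2x}$. They therefore contribute at most $\Theta(d,x)$ to the bound in Theorem 2.

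Apply this to the blocks in untied fibres and to the tied fibres. We obtain

$$\frac\delta2\le F(z)(1-F(z))\le\Theta(2,s/m)+\Theta(D,\kappa)<\frac\delta2,$$

a contradiction. ∎

### 5.3. The classifications

Theorems 3 and 11 combine into the following dichotomy.

**Corollary 14.** *Let $p$ be a monotone Boolean function and let $k\ge2$. Then* **Pseudo**$(p,k)$ *is in P if $k\ge\operatorname{gr}(p)$, and is NP-hard otherwise. The same holds for* **Quasi**$(p,k)$ *with $\operatorname{gr}^*(p)$.*

Since the algorithm returns an order-preserving $A$, allowing unordered grades and arbitrary aggregation never lowers the number of grades needed, unless P = NP.

**Corollary 15.** *Let $L=\{0,1\}$ and $k\ge2$. The problems* **Pseudo**$(n,L,k)$ *and* **Quasi**$(n,L,k)$ *are in P if $n\le3$, or if $n=4$ and $k\ge4$. They are NP-hard in all other cases.*

**Proof.** In the tractable cases, run the algorithm of Theorem 3 for each of the finitely many $n$-ary polynomials, using Theorem 6. For hardness, apply Theorem 11 to Example 7 if $n=4$ and to Example 8 if $n\ge5$. Allowing an unknown polynomial keeps every yes-instance and leaves the no-instances unchanged. ∎

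Finally, let $L$ be arbitrary, and let $\Omega$ be its set of join-irreducible elements. For $\omega\in\Omega$, the indicator $\chi_\omega$ of $\{x:x\ge\omega\}$ is a homomorphism $L\to\{0,1\}$. Applying it to the coefficients of a polynomial $p$ gives a monotone Boolean function $p_\omega$ with $\chi_\omega\circ p=p_\omega\circ(\chi_\omega,\dots,\chi_\omega)$.

**Corollary 16.** *Let $L$ be a finite distributive lattice with $|L|\ge2$, and let $p$ be a polynomial over $L$.*

*(i) If every $\operatorname{gr}(p_\omega)$ is finite, then* **Pseudo**$(p,k)$ *and* **Quasi**$(p,k)$ *are in P for all sufficiently large $k$. Otherwise they are NP-hard for every $k\ge|L|$.*

*(ii) If $n\le4$, then* **Pseudo**$(n,L,k)$ *and* **Quasi**$(n,L,k)$ *are in P for $k\ge4^{|\Omega|}$. If $n\ge5$, they are NP-hard for every $k\ge|L|$.*

**Proof.** If $\operatorname{gr}(p_\omega)$ is finite, so is $\operatorname{gr}^*(p_\omega)$, since we may use the union of the cuts on every axis. On a yes-instance, each $\chi_\omega\circ f$ is a yes-instance for $p_\omega$. Apply Theorem 3 to each of them, and grade an attribute value by the tuple of its grades. The maps $\chi_\omega$ distinguish the elements of $L$, so examples with equal grades have equal evaluations. This proves the first part of (i), and with Theorem 6 the first part of (ii).

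Now suppose that $\operatorname{gr}(p_\omega)=\infty$, and let $\omega_*$ be the lower cover of $\omega$. Among the homomorphisms $\chi_{\omega'}$, only $\chi_\omega$ distinguishes $\omega_*$ from $\omega$. Hence on $\{\omega_*,\omega\}^n$ the polynomial $p$ takes exactly two values $c_0,c_1$, according to the value of $p_\omega$.

Replace the Boolean evaluations $0,1$ by $c_0,c_1$. This sends yes-instances for $p_\omega$ to yes-instances for $p$. It also preserves no-instances, since an interpolant over $L$ can be composed with $\chi_\omega$. Theorem 11 now gives the rest of (i), and Example 8 gives the rest of (ii). ∎

## 6. Concluding Remarks and Future Work

For yes/no evaluations, the number of grades needed to fit a model (1) efficiently is governed by the position of two polytopes in the unit cube. A weighted majority rule always admits a finite scale. So does every rule on four attributes, and a committee with a casting vote shows that four grades can be necessary there. With five attributes, the rule $y_1y_2\vee y_3y_4y_5$ makes the problem NP-hard on every finite scale.

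Several quantitative questions remain. Over a general lattice we have determined when some finite scale suffices, but not the least number of grades, and the bound $4^{|\Omega|}$ may be far from optimal for chains. We do not know how fast the largest finite grid number of an $n$-ary function grows; Example 9 gives a linear lower bound. Finally, our hardness results concern constant $k$. It would be interesting to know how fast $k$ must grow with the size of the data for five attributes to become tractable.

## References

[1] P. Austrin and J. Håstad, On the usefulness of predicates, *ACM Trans. Comput. Theory* 5 (2013); arXiv:1204.5662.

[2] P. Austrin, J. Håstad and B. Martinsson, On the usefulness of promises, arXiv:2511.21450 (2025).

[3] D. Banakh and K. Michno, Boolean PCSPs through the lens of Fourier analysis, arXiv:2604.22742 (2026).

[4] L. Barto, J. Bulín, A. Krokhin and J. Opršal, Algebraic approach to promise constraint satisfaction, *J. ACM* 68(4) (2021) 28:1–28:66.

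[5] J. Brakensiek and V. Guruswami, An algorithmic blend of LPs and ring equations for promise CSPs, *Proc. SODA* (2019), pp. 436–455.

[6] J. Brakensiek, V. Guruswami and S. Sandeep, Conditional dichotomy of Boolean ordered promise CSPs, *TheoretiCS* 2 (2023); arXiv:2102.11854.

[7] M. Couceiro, M. Maróti, T. Waldhauser and L. Zádori, Computing version spaces in the qualitative approach to multicriteria decision aid, *Internat. J. Found. Comput. Sci.* 30(2) (2019) 333–353.

[8] I. Dinur, O. Regev and C. Smyth, The hardness of 3-uniform hypergraph coloring, *Combinatorica* 25(5) (2005) 519–535.

[9] Y. Fei, D. Minzer and S. Wang, On the hardness of 4-to-1 games with perfect completeness, preprint, arXiv:2610.12378 (2026).

[10] T. Gvozdeva and A. Slinko, Weighted and roughly weighted simple games, *Math. Social Sci.* 61 (2011) 20–30.

[11] G. Kalai, Social indeterminacy, *Econometrica* 72 (2004) 1565–1581.

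[12] N. Keller, On the influences of variables on Boolean functions in product spaces, *Combin. Probab. Comput.* 20 (2011) 83–102. Numbering as in arXiv:0905.4216.

[13] W. Kulpa, The Poincaré–Miranda theorem, *Amer. Math. Monthly* 104 (1997) 545–550.

[14] L. Russo, An approximate zero-one law, *Z. Wahrsch. Verw. Gebiete* 61 (1982) 129–139.

[15] M. Talagrand, On Russo's approximate zero-one law, *Ann. Probab.* 22 (1994) 1576–1587.
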